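# Bagged linear interpolators at the interpolation threshold: A universal Lévy law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging is thought to remove the double descent peak of minimum-norm least squares. For the multiplier bootstrap, the exact risk formula behind this view omits the interpolation threshold, and it lets the number $B$ of resamples diverge only after the sample size $n$. We determine the limiting risk for every aspect ratio and every growth rate of $B$, including $B=\infty$. In a window of width $\sqrt n$ around the threshold, the continuous extension of the known formula is false. There, the risk stays bounded in probability if and only if $B\gtrsim\sqrt n\log n$. Even with infinitely many resamples it converges to a random limit, a shifted Lévy law with infinite mean. This law is the same for all well-conditioned covariance matrices and all smooth sub-Gaussian entry distributions, but it differs between the classical and the Bernoulli bootstrap. Discarding a vanishing fraction of the resamples removes the random term.

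**Keywords:** Bagging, double descent, Herglotz functions, interpolators, random matrix theory, stable laws.

## 1 Introduction

The prediction risk of minimum-norm least squares explodes when the number of features is close to the number of observations (Hastie et al., 2022). Bagging (Breiman, 1996) is a natural remedy. Consider the model
$$y=X\beta+\varepsilon,\qquad X\in\mathbb R^{n\times d},\qquad d/n\to\gamma,$$
where the noise is independent of $X$ and has i.i.d. entries with mean zero and variance $\sigma^2>0$. Let $\hat\beta^B$ be the average of $B$ minimum-norm fits, each computed from a reweighted resample containing about $\theta n$ distinct observations. The main theorem of Wu and Sun (2023) states that its prediction risk satisfies
$$\lim_{B\to\infty}\lim_{n\to\infty}R(\hat\beta^B)=\mathcal R(\gamma)\quad\text{a.s.},\qquad\gamma\ne\theta,\tag{1}$$
for an explicit function $\mathcal R$ that depends on the resampling scheme only through $\theta$.

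Both one-sided limits of $\mathcal R$ at $\theta$ equal $\sigma^2\theta/(1-\theta)$, which suggests that the peak has disappeared. However, (1) excludes $\gamma=\theta$, which is where each individual fit has its peak. The order of the limits also hides how large $B$ must be. This leaves two questions.

> *What is the risk of a bagged interpolator at the interpolation threshold? How many resamples does it take to keep that risk bounded?*

We answer both. Let $K$ be the number of distinct observations in one resample, and put
$$p_n=\mathbb P(K=d),\qquad h_n=d\,\mathbb E\Big[\frac{1(K\ne d)}{|K-d|}\Big].$$
Our contributions are as follows.

1. We extend (1) to all $\gamma$ and all sequences $B\to\infty$. If $\sqrt n\,p_n\to\alpha$ and $h_n/B\to h$, then
$$R(\hat\beta^B)\rightsquigarrow\mathcal R(\gamma)+\sigma^2h+\frac{\pi\theta\alpha^2\sigma^2}{2G^2},\qquad G\sim\mathcal N(0,1).$$
The last term is present exactly when $d=\theta n+O(\sqrt n)$.

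2. In that window, we show that the critical ensemble size is $\sqrt n\log n$, and we find the exact excess risk at that scale.

3. We prove that the limit is universal in the design. It is not universal in the resampling scheme: two bootstraps with the same $\theta$ can have different limits.

4. We trace the random term to the resamples with exactly $d$ distinct observations. Deleting them restores a deterministic limit.

Our feature assumption is stronger than that of Wu and Sun. We require sub-Gaussian entries with a smooth density, whereas they require $8+\epsilon$ moments.

### Related work

**Bagging in the proportional regime.** The closest work is Wu and Sun (2023). For subsamples of a prescribed size, exact risks and equivalences with ridge regression were obtained by LeJeune et al. (2020), Patil et al. (2023), Du et al. (2023) and Patil and Du (2023). These results include the average over all subsamples. Du and Patil (2024) treat general weights, while Clarté et al. (2024) and Koriyama et al. (2024) treat M-estimators. Ma and Sun (2026) study stability under feature bagging. The limiting risks in this literature are deterministic functions of limiting aspect ratios. We know of no earlier result that resolves the $\sqrt n$ window or finds a random limit. Zhu and Lu (2026) study heavy tails of the risk of a single interpolator.

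**Small singular values and Cauchy laws.** Edelman (1988) found the limit law of the smallest singular value of a square Gaussian matrix, and Tao and Vu (2010) proved its universality. We borrow two ideas from the latter paper: sampling rows of the inverse, and comparing the norms of different rows. Pillai and Meng (2016) showed that convex combinations of certain dependent Gaussian ratios are exactly Cauchy. Aizenman and Warzel (2015) derived Cauchy laws for stationary Herglotz functions from the Poisson integral formula, and we use their argument. Our functions have non-real poles and are not stationary. We obtain approximate stationarity from a volume-preserving map, as in the analysis of Hamiltonian Monte Carlo (Beskos et al., 2013).

### Paper overview

Section 2 defines the estimator and lists the assumptions. Section 3 treats square resamples, Section 4 gives the main theorem, and Section 5 gives two consequences. Section 6 concludes. The proofs are in the appendix.

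**Notation.** Constants $c,C>0$ do not depend on $n$ or $B$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Convergence in distribution is denoted by $\rightsquigarrow$, and $\operatorname{Av}$ denotes an average. For $S\subset[n]$, the matrix $Z_S$ consists of the rows of $Z$ in $S$. Its pseudoinverse $Z_S^+$ is padded with zero columns to size $d\times n$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi=O_\prec(a)$ if $|\xi|\le n^\epsilon a$ w.o.p. for every $\epsilon>0$. Both notions are uniform in all indices.

## 2 Bagged linear interpolators

### 2.1 The estimator and its risk

Let $w\in[0,\infty)^n$ be a random multiplier vector with support $S$, and put $K=|S|$ and $W=\operatorname{diag}(w)$. Take i.i.d. copies $w_1,\dots,w_B$ of this vector, independent of the data, and define
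$$\hat\beta_w=(X^\top WX)^+X^\top Wy,\qquad\hat\beta^B=\frac1B\sum_{b=1}^B\hat\beta_{w_b}.$$
For $B=\infty$, an average over $b$ means the expectation $\mathbb E_w$ over $w$ alone. As in (1), the risk is
$$R(\hat\beta^B)=\mathbb E_\varepsilon\|\Sigma^{1/2}(\hat\beta^B-\beta)\|^2,$$
where $\Sigma$ is the feature covariance and $\mathbb E_\varepsilon$ integrates over the noise only.

**Lemma 2.1 (Bias and variance).** Let $\Pi_S$ be the projector onto $\ker X_S$. Put $A_w=\Sigma^{1/2}(X^\top WX)^+X^\top W$ and $\bar A=\operatorname{Av}_bA_{w_b}$. Then
$$R(\hat\beta^B)=\|\Sigma^{1/2}\operatorname{Av}_b\Pi_{S_b}\beta\|^2+\sigma^2\|\bar A\|_F^2.$$

### 2.2 Standing assumptions

**Assumption 1 (Asymptotic regime).** We have $d/n\to\gamma\in(0,\infty)$, and $B=B_n\in\mathbb N\cup\{\infty\}$ tends to infinity.

**Assumption 2 (Features and signal).** We have $X=Z\Sigma^{1/2}$, where the eigenvalues of $\Sigma$ lie in $[c,C]$. The signal is deterministic with $\|\beta\|\le C$. The entries of $Z$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one and density $e^{-\Phi}$, where $\Phi\in C^2(\mathbb R)$ and $|\Phi''(x)|\le C(1+|x|)^C$.

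For example, any bounded variable plus an arbitrarily small independent Gaussian qualifies after standardization.

**Assumption 3 (Multipliers).** The nonzero coordinates of $w$ are at least $c$, and $\mathbb E[\|w\|_11(\|w\|_1>Cn)]\to0$. Given $K$, the support is uniform among sets of size $K$. There are $\theta\in(0,1)$ and $\nu>0$ such that, uniformly in $k$ and with $u_k=(k-\theta n)/\sqrt n$,
$$\sqrt n\,\mathbb P(K=k)=\frac{e^{-u_k^2/(2\nu^2)}}{\nu\sqrt{2\pi}}+o(1),\qquad\sqrt n\,\mathbb P(K=k)\le Ce^{-cu_k^2}.\tag{2}$$

**Lemma 2.2 (Examples).** Assumption 3 holds for the following schemes.

(i) The classical bootstrap, $w\sim\mathrm{Multinomial}(n;1/n,\dots,1/n)$, with $\theta=1-1/e$ and $\nu^2=(e-2)/e^2$.

(ii) Coordinates drawn i.i.d. from a law on $\{0\}\cup[c,\infty)$ with finite variance and mass $1-\theta\in(0,1)$ at zero. Here $\nu^2=\theta(1-\theta)$. This includes the Bernoulli and Poisson bootstraps.

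The last assumption serves only to invoke (1).

**Assumption 4 (Limiting distributions, needed only if $\gamma\ne\theta$).** With $(s_i,v_i)$ the eigenpairs of $\Sigma$, the measures $d^{-1}\sum_i\delta_{s_i}$ and $\sum_i(\beta^\top v_i)^2\delta_{s_i}$ converge weakly to $F_\Sigma$ and $F_\beta\neq0$. The joint empirical distribution of the coordinates of two independent multiplier vectors converges almost surely to a fixed product measure.

Under these assumptions, (1) holds with the following function (Wu and Sun, 2023, Sections 4.2 and 5.1):
$$\mathcal R(\gamma)=\begin{cases}\sigma^2\gamma/(1-\gamma),&\gamma<\theta,\\[2pt] \big\{\int s(1+vs)^{-2}\,dF_\beta(s)+\sigma^2\chi\big\}/(1-\chi),&\gamma>\theta.\end{cases}$$
Here $v>0$ solves $\gamma\int\frac{vs}{1+vs}\,dF_\Sigma=\theta$, and $\chi=\gamma\int(\frac{vs}{1+vs})^2\,dF_\Sigma$. We define $\mathcal R(\theta)=\sigma^2\theta/(1-\theta)$ by continuity.

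## 3 A warm-up: Square resamples

Call a resample *square* if $K=d$. In that case $A_w=Z_S^+$, whatever the weights and the covariance. This matrix has Frobenius norm of order $\sqrt d$. The next theorem shows that averaging does not reduce this order, and it identifies the limit law.

**Theorem 3.1 (Averages of inverse submatrices).** Suppose Assumption 2 holds and $d/n\to\theta\in(0,1)$. Let $M$ be the average of $Z_S^+$ over $m$ independent uniform $d$-subsets of $[n]$, where $m\to\infty$ at any rate, or over all $d$-subsets. Then
$$\frac{\|M\|_F^2}d\rightsquigarrow\frac{\pi}{2G^2},\qquad G\sim\mathcal N(0,1).$$

The variable $G^{-2}$ has the Lévy distribution, the positive stable law of index $1/2$. The average may contain exponentially many dependent terms, none of which is integrable. The proof avoids estimating the joint law of the nearly singular terms. It moves $Z$ in a random direction for a short Cauchy-distributed time, and complex analysis then reduces the problem to a law of large numbers for bounded variables.

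## 4 The multiplier bootstrap

### 4.1 The risk at every aspect ratio

**Theorem 4.1 (Main theorem).** Suppose Assumptions 1–4 hold, $\sqrt n\,p_n\to\alpha$, and $h_n/B\to h\in[0,\infty]$. If $h<\infty$, then
$$R(\hat\beta^B)\rightsquigarrow\mathcal R(\gamma)+\sigma^2h+\frac{\pi\theta\alpha^2\sigma^2}{2G^2},\qquad G\sim\mathcal N(0,1).$$
If $h=\infty$, then $R(\hat\beta^B)\to\infty$ in probability. When $\gamma=\theta$, the bias tends to zero in probability. When $\gamma\ne\theta$, we always have $\alpha=h=0$.

The limits $\alpha$ and $h$ always exist along subsequences, so the theorem describes every possible behavior. The term $\sigma^2h$ is the Monte Carlo variance of the non-square resamples. The last term comes from the square ones. Their proportion is about $\alpha/\sqrt n$, which exactly offsets the factor $\sqrt d$ in Theorem 3.1.

### 4.2 Bagging leaves a random peak

**Corollary 4.2 (The critical window).** Suppose Assumptions 1–3 hold and $(d-\theta n)/\sqrt n\to t\in\mathbb R$. Then
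$$\alpha=\frac{e^{-t^2/(2\nu^2)}}{\nu\sqrt{2\pi}},\qquad h_n\sim\theta\alpha\sqrt n\log n.$$
The risk is bounded in probability if and only if $\sqrt n\log n/B$ is bounded. If this ratio tends to $\kappa<\infty$, then
$$\frac{R(\hat\beta^B)}{\sigma^2}\rightsquigarrow\frac\theta{1-\theta}+\theta\alpha\kappa+\frac{\theta\,e^{-t^2/\nu^2}}{4\nu^2G^2}.$$

For illustration, take $d=\lfloor\theta n\rfloor$ and $B=\infty$. The limits of $R/\sigma^2$ are as follows.

| Scheme | Continuous extension of (1) | Actual limit |
|---|---|---|
| Bernoulli$(\theta)$ | $\frac{\theta}{1-\theta}$ | $\frac\theta{1-\theta}+\frac1{4(1-\theta)}G^{-2}$ |
| Bernoulli$(1-1/e)$ | $e-1$ | $e-1+\frac e4G^{-2}$ |
| Classical | $e-1$ | $e-1+\frac{e(e-1)}{4(e-2)}G^{-2}$ |

For the classical bootstrap, the limit has median about $5.29$, against the predicted value $1.72$. The last two schemes have the same limiting risk at every $\gamma\ne\theta$, but different limits here.

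## 5 Extensions

### 5.1 Implicit regularization at the threshold

For isotropic features and $\gamma\ne\theta$, Wu and Sun (2023) show that bagging is equivalent to ridge regression. Their penalty vanishes as $\gamma\to\theta$, so the natural comparison at the threshold is ordinary least squares, $X^+y$.

**Corollary 5.1.** In Theorem 4.1, let $\gamma=\theta$ and $h<\infty$. Then
$$\mathbb E_\varepsilon\|\Sigma^{1/2}(\hat\beta^B-X^+y)\|^2\rightsquigarrow\sigma^2h+\frac{\pi\theta\alpha^2\sigma^2}{2G^2}.$$

The equivalence therefore holds if and only if $\alpha=h=0$.

### 5.2 Removing the random peak

Let $\tilde\beta^B$ be the average of the fits from non-square resamples.

**Corollary 5.2.** In Theorem 4.1, let $\gamma=\theta$ and $h<\infty$. Then $R(\tilde\beta^B)\to\sigma^2\{\theta/(1-\theta)+h\}$ in probability.

## 6 Conclusions and discussions

**Summary.** At the threshold, bagging needs at least order $\sqrt n\log n$ resamples to keep the risk bounded. However large the ensemble, a heavy-tailed term remains unless the square resamples are discarded.

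**Discrete features.** Our proof perturbs the design continuously and uses the smoothness of its density. We do not know the limit for Rademacher entries, where square submatrices can be exactly singular.

**The whole risk curve.** We treat one value of $d$ for each $n$. The joint law of the risks across the window, and hence their maximum, remains open.

## References

Aizenman, M. and Warzel, S. (2015). On the ubiquity of the Cauchy distribution in spectral problems. *Probab. Theory Related Fields* 163.

Bai, Z. and Silverstein, J. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.

Beskos, A., Pillai, N., Roberts, G., Sanz-Serna, J. M. and Stuart, A. (2013). Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19.

Breiman, L. (1996). Bagging predictors. *Machine Learning* 24.

Clarté, L., Vandenbroucque, A., Dalle, G., Loureiro, B., Krzakala, F. and Zdeborová, L. (2024). Analysis of bootstrap and subsampling in high-dimensional regularized regression. *UAI*.

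Du, J.-H. and Patil, P. (2024). Implicit regularization paths of weighted neural representations. arXiv:2408.15784.

Du, J.-H., Patil, P. and Kuchibhotla, A. K. (2023). Subsample ridge ensembles: Equivalences and generalized cross-validation. *ICML*.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.* 50.

Hwang, H.-K. and Janson, S. (2008). Local limit theorems for finite and infinite urn models. *Ann. Probab.* 36.

Koriyama, T., Patil, P., Du, J.-H., Tan, K. and Bellec, P. C. (2024). Precise asymptotics of bagging regularized M-estimators. arXiv:2409.15252.

LeJeune, D., Javadi, H. and Baraniuk, R. (2020). The implicit regularization of ordinary least squares ensembles. *AISTATS*.

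Ma, Y. and Sun, Q. (2026). Feature bagging provides stability. arXiv:2607.26964.

Patil, P. and Du, J.-H. (2023). Generalized equivalences between subsampling and ridge regularization. *NeurIPS*.

Patil, P., Du, J.-H. and Kuchibhotla, A. K. (2023). Bagging in overparameterized learning: Risk characterization and risk monotonization. *J. Mach. Learn. Res.* 24.

Pillai, N. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *Ann. Statist.* 44.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.* 62.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Tao, T. and Vu, V. (2010). Random matrices: The distribution of the smallest singular values. *Geom. Funct. Anal.* 20.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford.

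Wu, M. and Sun, Q. (2023). Ensemble linear interpolators: The role of ensembling. arXiv:2309.03354.

Zhu, Y. and Lu, Y. (2026). High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547.

# Appendix

## S.1 Basics

The standard facts (F1)–(F5) are stated in Section S.6. Every submatrix of $Z$ has full rank almost surely. Random vectors and matrices below have i.i.d. entries with the law in Assumption 2 unless stated otherwise. We set $q_*=\lceil n^{1/10}\rceil$.

### S.1.1 A single fit

Let $Y$ be an $N\times m$ random matrix with columns $Y_a$, and let $q=N-m+1\ge1$. Let $V_a\in\mathbb R^{N\times q}$ be an orthonormal basis of the orthogonal complement of the other columns, chosen independently of $Y_a$. Put $\zeta_a=V_a^\top Y_a$. Row $a$ of $Y^+$ is the shortest solution of $Y^\top v=e_a$, namely
$$r_a=V_a\zeta_a/\|\zeta_a\|^2.\tag{S.1}$$

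**Lemma S.1.**

(a) If $0<p<q$, then $\big\|\|Y^+\|_F\big\|_{L^p}\le C_p\sqrt{m/q}$.

(b) If $p\ge1$ and $q>4p$, then $\big\|\frac qm\|Y^+\|_F^2-1\big\|_{L^p}\le C_pq^{-1/2}$.

(c) If $q=1$, then $m^{-1}\sum_a\|r_a\|^4=O_P(1)$.

*Proof.* Part (b), and part (a) for $q\ge3$, follow from (S.1), (F2) and Minkowski's inequality.

For $q\le2$ we use the comparison of Tao and Vu (2010). Fix an integer $J\ge4$. For $a>J$, let $P$ project onto the orthogonal complement of the columns outside $\{1,\dots,J,a\}$. It has rank $q+J$. The vector
$$\Big(PY_a-\sum_{l\le J}(Y_l^\top PY_a)\,r_l\Big)\Big/\|PY_a\|^2$$
solves $Y^\top v=e_a$. Hence
$$\|r_a\|\le\Big(1+\sum_{l\le J}\|r_l\|\Big)\eta_a,\qquad\eta_a=\frac{1+\sum_{l\le J}\|PY_l\|}{\|PY_a\|}.$$
Set $\eta_a=1$ for $a\le J$. By independence and (F2), $(m^{-1}\sum_a\eta_a^4)^{1/4}$ is bounded in $L^J$, and each $\|r_l\|$ is bounded in $L^p$ for every $p<q$. Taking $J$ large, Hölder's inequality bounds $(m^{-1}\sum_a\|r_a\|^4)^{1/4}$ in $L^p$ for any given $p<q$. This proves (a) and (c). ∎

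**Lemma S.2.** Let $P$ project onto the orthogonal complement of $N-q$ independent random vectors in $\mathbb R^N$. Then $\mathbb EP\preceq C(q/N)I$. If $q\ge9$ and $H$ is deterministic and symmetric, then
$$\mathbb E\min_{s\in\mathbb R}\|PHP-sP\|_F^2\le C\|H\|^2q^2/N.$$

*Proof.* Add the vectors one at a time. If the current projector $P$ has rank $l$, the next is $P'=P-uu^\top$ with $u=Pz/\|Pz\|$.

For $D=PDP\succeq0$, we have
$$\operatorname{Cov}(z^\top Dz,z^\top Pz)=2\operatorname{tr}D+(\mathbb Ez_1^4-3)\sum_iD_{ii}P_{ii}\le C\operatorname{tr}D.$$
Applying $1/x\ge2-x$ to $x=\|Pz\|^2/l$ therefore gives
$$\mathbb E_z\,u^\top Du\ge(l^{-1}-Cl^{-2})\operatorname{tr}D.\tag{S.2}$$
Thus $\mathbb E_zP'\preceq(1-l^{-1}+Cl^{-2})P$. The product of these factors over $q<l\le N$ is at most $Cq/N$.

Next let $H_0=PHP-l^{-1}\operatorname{tr}(PH)P$, so that $\mathcal F=\|H_0\|_F^2$ is the current minimum. The next minimum satisfies
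$$\mathcal F'\le\|P'H_0P'\|_F^2=\mathcal F-2u^\top H_0^2u+(u^\top H_0u)^2.$$
Since $\operatorname{tr}H_0=0$, facts (F1) and (F2) and Cauchy–Schwarz give $\mathbb E_z(u^\top H_0u)^2\le C\mathcal F/l^2$. By (S.2), $\mathbb E_z\mathcal F'\le(1-2/l+C/l^2)\mathcal F$. These factors have product at most $Cq^2/N^2$, and initially $\mathcal F\le N\|H\|^2$. ∎

We now apply this to a resample. From here on, write
$$j=|K-d|,\qquad q=j+1.$$
If $K\ge d$, take $Y=Z_S$ and $H=W_{SS}^{-1}$. If $K<d$, take $Y=Z_S^\top$ and $H=\Sigma^{-1}$. Up to padding, and transposition in the second case,
$$A_w=(Y^\top H^{-1}Y)^{-1}Y^\top H^{-1}.$$
Row $a$ of this matrix is $V_ax$, where $x$ minimizes $x^\top\Omega_ax$ subject to $x^\top\zeta_a=1$, and $\Omega_a=V_a^\top HV_a$. Put $x_0=\zeta_a/\|\zeta_a\|^2$. Then $x-x_0$ is orthogonal to both $\Omega_ax$ and $x_0$. Consequently, for every real $s$,
$$\|x\|^2\le\frac{\lambda_{\max}(\Omega_a)}{\lambda_{\min}(\Omega_a)}\|x_0\|^2,\qquad\|x-x_0\|\le\frac{\|(\Omega_a-sI)\zeta_a\|}{\lambda_{\min}(\Omega_a)\|\zeta_a\|^2}.\tag{S.3}$$

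**A reduction.** For $K\le d$ the fit depends only on $S$. For $K>d$, (S.3) gives $\|A_w\|_F\le C\|w\|_1^{1/2}\|Z_S^+\|_F$. In particular, $\hat\beta^\infty$ is well defined.

Replace $w$ by the indicator of its support whenever $\|w\|_1>Cn$. By Lemma S.1(a), this changes $\bar A$ in $L^1$ by at most $C\,\mathbb E[\|w\|_11(\|w\|_1>Cn)]\to0$, and it leaves the bias unchanged. We may thus assume that $\|w\|_1\le Cn$ always.

**Truncation.** There is $c_0>0$ such that, given $w$, w.o.p. $\lambda_{\min}(\Omega_a)\ge c_0$ for all $a$. This is clear if $K<d$.

If $K\ge d$, choose a constant $J$ so large that the set $I$ of coordinates of $w$ exceeding $J$ has size at most $d/2$. A vector $v$ in the range of $V_a$ is orthogonal to $d-1$ columns of $Z_S$. Splitting these relations over $I$ and $S\setminus I$ and using (F3), we get $c\sqrt n\|v_I\|\le C\sqrt n\|v_{S\setminus I}\|$ for all such $v$, w.o.p. Hence $v^\top Hv\ge\|v_{S\setminus I}\|^2/J\ge c_0\|v\|^2$.

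Define
$$\Theta_q=\begin{cases}2n/q,&q\ge q_*,\\ n^{6/5},&q<q_*,\end{cases}\qquad A_w^\circ=A_w\,1\Big(K\ne d,\ \min_a\lambda_{\min}(\Omega_a)\ge c_0,\ \|Z_S^+\|_F^2\le\Theta_q\Big).$$

**Lemma S.3.**

(a) $\|A_w^\circ\|_F^2\le C\min(\|Z_S^+\|_F^2,\Theta_q)$.

(b) $\mathbb E[\|A_w-A_w^\circ\|_F1(K\ne d)]\to0$.

(c) If $q\ge13$, then $\mathbb E[\|A_w^\circ-Z_S^+\|_F^2\mid w]\le C$.

*Proof.* Part (a) follows from (S.3) and $\|H\|\le C$.

For (b), note that $\|A_w\|_F$ has $L^{3/2}$ norm $O(n)$ when $K\ne d$. Conditions that hold w.o.p. can therefore be ignored. These are the eigenvalue condition and, by Lemma S.1(b), the norm condition for $q\ge q_*$. By (2) and Lemma S.1(a) with $p=3/2$, what remains is at most
$$Cn^{-1/2}\sum_{2\le q<q_*}(n/q)^{3/4}n^{-3/10}=O(n^{-1/40}).$$

For (c), first consider the event on which there is no truncation. By (S.3), (F1), (F2) and Lemma S.2, each of the $m\le N$ rows contributes at most
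$$Cq^{-2}\,\mathbb E\min_s\|\Omega_a-sI\|_F^2\le C/N.$$
On the complementary event, the only non-negligible contribution is
$$\mathbb E\big[\|Z_S^+\|_F^2\,1(\|Z_S^+\|_F^2>n^{6/5})\big]\le n^{-6}\,\mathbb E\|Z_S^+\|_F^{12}\le C.\qquad∎$$

### S.1.2 Averaging over supports

In this subsection $d/n\to\theta\in(0,1)$. We show that the directions in which an individual fit can be large are spread evenly as the support varies.

Let $\mathcal V\subset\mathbb R^n$ be either the column space of $Z$, or the orthogonal complement of $d-r$ specified columns, where $r\ge1$ is fixed. Put $m=\dim\mathcal V\asymp n$. For $|T|=m-q$, let $P_T$ be the rank-$q$ projector onto $\{v\in\mathcal V:v_T=0\}$. Let $\bar P_q$ be the average of $P_T$ over all such $T$.

**Lemma S.4.**

(a) For $q\ge q_*$, each fixed $T$ and each $i\notin T$,
$$(P_T)_{ii}=\frac q{n-|T|}\big(1+O_\prec(q^{-1/2})\big).$$

(b) W.o.p., $\|\bar P_q/q-P_\emptyset/m\|\le Cq_*^{-1/4}/n$ for all $q_*\le q\le m$, and $\|\bar P_q\|\le C(q\vee q_*)/n$ for all $1\le q\le m$.

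*Proof.* (a) First let $\mathcal V$ be the complement of $d'=d-r$ columns, so that $n-|T|=d'+q$. Restrict $Z$ to those columns. Let $z$ be row $i$, and let $Y$ consist of the rows outside $T\cup\{i\}$. The Sherman–Morrison formula gives
$$1/(P_T)_{ii}=1+z^\top(Y^\top Y)^{-1}z.$$
By Lemma S.1(b), $\operatorname{tr}(Y^\top Y)^{-1}=(d'/q)(1+O_\prec(q^{-1/2}))$.

Each $2\times2$ principal block of $(Y^\top Y)^{-1}$ is the inverse Gram matrix of two columns projected onto an independent subspace of dimension $q+1$. By (F1), this Gram matrix is $qI+O_\prec(\sqrt q)$. So the diagonal entries of $(Y^\top Y)^{-1}$ are $O_\prec(q^{-1})$ and the others are $O_\prec(q^{-3/2})$. Its Frobenius norm is thus $O_\prec(nq^{-3/2})$, and (F1) proves the claim.

Now let $\mathcal V$ be the column space. Let $V$ be an orthonormal basis of $\ker Z_T$, and put $\zeta_l=V^\top z_l$, where $z_l$ is row $l$ of $Z$. Then
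$$P_T=ZV\Gamma^{-1}V^\top Z^\top,\qquad\Gamma=V^\top Z^\top ZV=\sum_{l\notin T}\zeta_l\zeta_l^\top.\tag{S.4}$$
By (F3) applied to $Z$ without row $i$, the spectrum of $\Gamma_i=\Gamma-\zeta_i\zeta_i^\top$ lies in $[cn,Cn]$ w.o.p. By (F1) and interlacing,
$$a_i:=\zeta_i^\top\Gamma_i^{-1}\zeta_i=\operatorname{tr}\Gamma^{-1}+O_\prec(\sqrt q/n),\qquad\operatorname{tr}\Gamma^{-1}\asymp q/n.$$
Hence the numbers $(P_T)_{ii}=a_i/(1+a_i)$, $i\notin T$, agree up to factors $1+O_\prec(q^{-1/2})$. They sum to $q$, which proves (a).

(b) Call $T$ good if $q/\{(n-|T|)(P_T)_{ii}\}$ is within $q^{-1/4}$ of one for all $i\notin T$. By (a) and Markov's inequality, w.o.p. the proportion of bad sets is at most $n^{-3}$ for every $q\ge q_*$. We have
$$P_{T\cup\{i\}}=P_T-\frac{P_Te_ie_i^\top P_T}{(P_T)_{ii}},\qquad\sum_{i\notin T}P_Te_ie_i^\top P_T=P_T.$$
For good $T$, the average of $P_{T\cup\{i\}}$ over $i\notin T$ therefore lies between $(1-q^{-1}\pm q^{-5/4})P_T$ in the semidefinite order. Averaging over $T$ gives
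$$\Big\|\frac{\bar P_{q-1}}{q-1}-\frac{\bar P_q}q\Big\|\le2q^{-5/4}\Big\|\frac{\bar P_q}q\Big\|+n^{-3}.$$
Iterating downward from $\bar P_m=P_\emptyset$ proves the first bound. The second follows because $\bar P_q$ is increasing in $q$. ∎

Define a space $\mathcal L_S$ of $d\times n$ matrices as follows.

- If $|S|\ge d$, row $a$ must be supported on $S$ and orthogonal to every column of $Z$ except column $a$.
- If $|S|<d$, column $i$ must vanish for $i\notin S$ and lie in $\ker Z_{S\setminus\{i\}}$ for $i\in S$.

Both $A_w$ and $Z_S^+$ belong to $\mathcal L_S$. Let $\mathcal P_S$ be the Frobenius-orthogonal projector onto this space.

**Lemma S.5.** W.o.p., for all $k$ and with $q=|k-d|+1$,
$$\big\|\operatorname{Av}_{|S|=k}\mathcal P_S\big\|\le C(q\vee q_*)/n.$$

*Proof.* For $k\ge d$, the projector $\mathcal P_S$ acts on row $a$ as $P_{S^c}$, where $\mathcal V$ is the complement of all columns but the $a$th. Lemma S.4(b) and a union bound over $a$ give the claim.

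For $1\le k<d$, it acts on column $i\in S$ as $VV^\top$, where $V$ spans $\ker Z_T$ and $T=S\setminus\{i\}$. By (S.4),
$$VV^\top\preceq\|Z\|^2V\Gamma^{-1}V^\top=\|Z\|^2Z^+P_T(Z^+)^\top.$$
Moreover, for any function $F$ of subsets,
$$\operatorname{Av}_{|S|=k}1(i\in S)F(S\setminus\{i\})=\frac k{n-k+1}\operatorname{Av}_{|T|=k-1}1(i\notin T)F(T).\tag{S.5}$$
The prefactor is bounded, and $\|Z\|\|Z^+\|\le C$ w.o.p. by (F3). Lemma S.4(b) again applies. ∎

## S.2 Proofs for Section 2

*Proof of Lemma 2.1.* We have $\Sigma^{1/2}(\hat\beta_w-\beta)=-\Sigma^{1/2}\Pi_S\beta+A_w\varepsilon$. Average over the resamples and integrate the squared norm over $\varepsilon$. ∎

*Proof of Lemma 2.2.* The coordinates are exchangeable in both cases. In (i), $\|w\|_1=n$. In (ii), the condition on $\|w\|_1$ follows from the uniform integrability of $(\|w\|_1-\mathbb E\|w\|_1)^2/n$.

In (ii), $K$ is binomial. In (i), $K$ is the number of occupied urns, with mean $\theta n+O(1)$ and variance $\nu^2n+O(1)$. The first part of (2) is the local limit theorem for these variables. For occupancy counts it holds whenever the variance diverges (Hwang and Janson, 2008).

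Both laws are unimodal. In (i), this is because $\mathbb P(K=k)$ is proportional to $n!/(n-k)!$ times a Stirling number of the second kind, and both factors are log-concave in $k$. For large $|u_k|$, unimodality and the bounded differences inequality give
$$\sqrt n\,\mathbb P(K=k)\le C\,\mathbb P\big(|K-\theta n|\ge(|u_k|-1)\sqrt n\big)\le Ce^{-cu_k^2}.$$
For bounded $|u_k|$, the bound follows from the local limit theorem. ∎

## S.3 Proofs for Section 3

We prove Theorem 3.1 in four steps. Let $\Xi$ be an independent $n\times d$ standard Gaussian matrix. For $|S|=d$, put
$$N_S=d^{-1/2}Z_S^+\Xi,\qquad\xi_S=\operatorname{tr}N_S,\qquad\phi_S(t)=\det(I+tN_S),\qquad\ell_S=d^{-1/2}\|Z_S^+\|_F.$$
In this section, $\operatorname{Av}$ is the average over the subsets defining $M=M(Z)$. We study
$$f(t)=d^{-1/2}\operatorname{tr}\big(M(Z+td^{-1/2}\Xi)\,\Xi\big)=\operatorname{Av}\frac{\phi_S'(t)}{\phi_S(t)}.$$

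Let $x_1\ge\dots\ge x_d$ be the singular values of $Z_S^+/\sqrt d$, and let $\bar x^2=\sum_{l\ge2}x_l^2$. By interlacing, $\sum_{l>i}x_l^2\le\|Y^+\|_F^2/d$, where $Y$ is $Z_S$ with $i$ columns deleted. Lemma S.1(a) with $i=0$, $1$ and $\lfloor l/2\rfloor$ yields
$$\|x_1\|_{L^p}\le C_p\ \ (p<1),\qquad\|\bar x\|_{L^p}\le C_p\ \ (p<2),\qquad\|x_l\|_{L^p}\le C_p/l\ \ (l>2p).\tag{S.6}$$

### Step 1: A law of large numbers

*There is a symmetric variable $\xi$ with $u\,\mathbb P(|\xi|>u)\to\sqrt{2/\pi}$ as $u\to\infty$, such that $\operatorname{Av}\psi(\xi_S)\to\mathbb E\psi(\xi)$ in probability for every bounded continuous $\psi$.*

Let $S,S'$ be independent uniform $d$-subsets, and fix $r$. Let $\ell_{S,r}^2$ be the mean squared norm of the first $r$ rows of $Z_S^+$. The rows are exchangeable. Conditioning on their unordered norms, Chebyshev's inequality and Lemma S.1(c) give
$$\lim_{r\to\infty}\limsup_n\mathbb P(|\ell_{S,r}-\ell_S|>\epsilon)=0\qquad\text{for every }\epsilon>0.\tag{S.7}$$

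Let $V_S\in\mathbb R^{n\times r}$ be an orthonormal basis of the vectors supported on $S$ and orthogonal to the last $d-r$ columns of $Z$. Let $Z^{[r]}$ consist of the first $r$ columns. The first $r$ rows of $Z_S^+$ are $(V_S^\top Z^{[r]})^{-1}V_S^\top$. By Lemma S.4 and the monotonicity of $P_T$ in $T$, w.o.p.
$$\max_i\|V_S^\top e_i\|^2\le Cq_*/n,\qquad\mathbb E_{S,S'}\|V_S^\top V_{S'}\|_F^2=\operatorname{tr}\bar P_r^2\le Crq_*/n.$$
Condition on $S$, $S'$ and the last $d-r$ columns. By the Lindeberg theorem, $V_S^\top Z^{[r]}$ and $V_{S'}^\top Z^{[r]}$ converge jointly to independent copies of an $r\times r$ standard Gaussian matrix $G_r$. So $(\ell_{S,r},\ell_{S',r})$ converges to two independent copies of $\|G_r^{-1}\|_F/\sqrt r$.

By (S.7), the laws of $\|G_r^{-1}\|_F/\sqrt r$ form a Cauchy sequence in the Prokhorov metric. Let $\ell$ have the limiting law. Using (S.7) again, $(\ell_S,\ell_{S'})$ converges to two independent copies of $\ell$.

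The law of $\ell$ does not depend on the entry distribution, so we compute its tail for Gaussian entries. Since $x_1\le\ell_S\le x_1+\bar x$, (F4) and the $L^{3/2}$ bound on $\bar x$ give $u\,\mathbb P(\ell>u)\to1$.

Given $Z$, $S$ and $S'$, the pair $(\xi_S,\xi_{S'})$ is centered Gaussian with variances $\ell_S^2$ and $\ell_{S'}^2$. Its squared correlation is at most $\|\mathcal P_SZ_{S'}^+\|_F^2/\|Z_{S'}^+\|_F^2$, which is $o_P(1)$ by Lemma S.5. The pair thus converges to two independent copies of $\xi=\ell G$, with $G$ independent of $\ell$. Dominated convergence gives $u\,\mathbb P(|\xi|>u)\to\mathbb E|G|=\sqrt{2/\pi}$. Finally, expanding the square gives
$$\mathbb E|\operatorname{Av}\psi(\xi_S)-\mathbb E\psi(\xi)|^2\le C/m+o(1),$$
where $C/m$ is absent for the average over all subsets.

### Step 2: Isolating one pole

*We can write*
$$\frac{\phi_S'(t)}{\phi_S(t)}=\frac{\lambda_S}{1+t\lambda_S}+g_S(t),\qquad g_S(t)=\sum_{\lambda\in I_S}\frac\lambda{1+t\lambda}+\varrho_S(t),\tag{S.8}$$
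*where $\lambda_S$ is real, the multiset $I_S$ is closed under conjugation, $\varrho_S$ is analytic on $|t|\le1$, and*
$$U_S:=\sum_{\lambda\in I_S}|\lambda|+\sup_{|t|\le1}|\varrho_S(t)|\quad\text{satisfies}\quad\mathbb EU_S^{6/5}\le C.\tag{S.9}$$

Order the eigenvalues of $N_S$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Set $\lambda_S=\lambda_1$ if $\lambda_1$ is real and $|\lambda_1|\ge1/2$, and set $\lambda_S=0$ otherwise. Let $I_S$ consist of the remaining eigenvalues of modulus at least $1/2$. Each has modulus at most $|\lambda_2|$, because non-real eigenvalues come in pairs. With $\mathfrak m(\rho)=\max_{|t|\le\rho}|\phi_S(t)|\ge1$, fact (F5) gives
$$U_S\le C(1+\log\mathfrak m(4))(1+|\lambda_2|).$$
By Hölder's inequality, it suffices to bound all moments of $\log\mathfrak m(4)$ and the $L^{5/4}$ norm of $\lambda_2$.

Given $Z$, the matrix $N_S$ is similar to $\operatorname{diag}(x_1,\dots,x_d)$ times a standard Gaussian matrix. Distinct principal minors of a Gaussian matrix are orthogonal in $L^2$, and a minor of order $k$ has second moment $k!$. The coefficient of $t^k$ in $\phi_S$ therefore has second moment $k!\sum_{|I|=k}\prod_{l\in I}x_l^2$. Cauchy–Schwarz and $k!=\int_0^\infty u^ke^{-u}du$ give
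$$\mathbb E_\Xi\,\mathfrak m(\rho)^2\le2\int_0^\infty e^{-u}\prod_l(1+2\rho^2ux_l^2)\,du.\tag{S.10}$$

Take $\rho=4$. Bound each of the first $J$ factors by $(1+32u)(1+x_1^2)$. For the rest, use $\log(1+x)\le Cx^{3/4}$ and $Cu^{3/4}a\le u/2+C'a^4$. This yields
$$\log\mathbb E_\Xi\,\mathfrak m(4)^2\le C_J+J\log(1+x_1^2)+C\Big(\sum_{l>J}x_l^{3/2}\Big)^4.$$
By (S.6), the right side is bounded in any given $L^p$ once $J$ is large. By Markov's inequality, $\log\mathfrak m(4)^2$ exceeds the left side by $u$ with probability at most $e^{-u}$. So all moments of $\log\mathfrak m(4)$ are bounded.

Now take $\rho=1/(2+2\bar x)$. The factors with $l\ge2$ in (S.10) have product at most $e^{u/2}$, so $\mathbb E_\Xi\,\mathfrak m(\rho)^2\le C(1+\rho^2x_1^2)$. Since $(\rho|\lambda_2|)^2\le\mathfrak m(\rho)$ by (F5),
$$(\mathbb E_\Xi|\lambda_2|^4)^{1/4}\le C\big(1+\bar x+\sqrt{(1+\bar x)x_1}\big).$$
This is bounded in $L^{5/4}$ by (S.6), because
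$$\mathbb E\{(1+\bar x)x_1\}^{5/8}\le\{\mathbb E(1+\bar x)^{15/8}\}^{1/3}\{\mathbb Ex_1^{15/16}\}^{2/3}.$$

### Step 3: Evaluation at a Cauchy time

*Let $t_\delta$ be an independent centered Cauchy variable of scale $\delta$. For every $s>0$,*
$$\lim_{\delta\to0}\limsup_n\Big|\mathbb Ee^{isf(t_\delta)}-e^{-s\sqrt{\pi/2}}\Big|=0.\tag{S.11}$$

We use the Poisson formula: if $F$ is bounded and analytic in the lower half-plane, then $\mathbb E_{t_\delta}F(t_\delta)=F(-i\delta)$. Call a variable *negligible* if it tends to zero in probability as $\delta\to0$, uniformly in $n$. Write
$$f=f_0+g,\qquad f_0(t)=\operatorname{Av}\frac{\lambda_S}{1+t\lambda_S},\qquad g=\operatorname{Av}g_S.$$

We first show that $g(t_\delta)-g(0)$ is negligible. The event $|t_\delta|\le\delta^{1/2}/2$ has probability tending to one. On it, the functions $\varrho_S$ and the eigenvalues with $|\lambda|\le\delta^{-1/2}$ contribute at most $C\delta^{-1/2}|t_\delta|\operatorname{Av}U_S$, which is negligible.

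For the remaining eigenvalues, put $\eta=\operatorname{Av}U_S1(U_S>\delta^{-1/2})$. By (S.9), $\mathbb E\eta\le C\delta^{1/10}$. Their contribution to $g(0)$ is at most $\eta$ in modulus. Their contribution to $g(t_\delta)$ is $\operatorname{Re}f_1(t_\delta)$, where
$$f_1(t)=\operatorname{Av}\sum_{\lambda\in I_S,\ |\lambda|>\delta^{-1/2}}\frac1{t+1/\tilde\lambda}$$
and $\tilde\lambda\in\{\lambda,\bar\lambda\}$ is chosen with $\operatorname{Im}(1/\tilde\lambda)\le0$. Then $\operatorname{Im}f_1\ge0$ in the lower half-plane, and $|f_1(-i\delta)|\le\eta$. The Poisson formula for $f_1/(f_1+i)$ gives
$$\mathbb E_{t_\delta}\frac{|f_1(t_\delta)|^2}{(1+|f_1(t_\delta)|)^2}\le\mathbb E_{t_\delta}\operatorname{Re}\frac{f_1(t_\delta)}{f_1(t_\delta)+i}\le\eta.$$
So this contribution is negligible too.

Next, $g(0)$ is real and $\operatorname{Im}f_0\ge0$ in the lower half-plane. The Poisson formula gives
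$$\mathbb E_{t_\delta}e^{is\{f_0(t_\delta)+g(0)\}}=e^{is\{f_0(-i\delta)+g(0)\}}.$$
Put $\psi_\delta(x)=x/(1-i\delta x)$. Evaluating (S.8) at zero shows that $g_S(0)=\xi_S-\lambda_S$. Hence
$$f_0(-i\delta)+g(0)=\operatorname{Av}\{\psi_\delta(\lambda_S)-\lambda_S+\xi_S\}.$$
We have $|\psi_\delta'(x)-1|\le2\min(1,\delta|x|)$ on $\mathbb R$, and $|\xi_S-\lambda_S|\le U_S$. The last average therefore differs from $\operatorname{Av}\psi_\delta(\xi_S)$ by at most
$$2\operatorname{Av}U_S\min\{1,\delta(|\xi_S|+U_S)\}.$$
The mean of this bound tends to zero uniformly in $n$, by (S.9) and the tightness of $\xi_S$.

By Step 1, $\operatorname{Av}\psi_\delta(\xi_S)\to\mathbb E\psi_\delta(\xi)$ as $n\to\infty$. By symmetry and the tail of $\xi$,
$$\mathbb E\psi_\delta(\xi)=i\int_0^\infty\frac{2\delta u\,\mathbb P(|\xi|>u)}{(1+\delta^2u^2)^2}\,du\longrightarrow i\sqrt{\frac2\pi}\int_0^\infty\frac{2\,dx}{(1+x^2)^2}=i\sqrt{\frac\pi2}$$
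as $\delta\to0$. Since $z\mapsto e^{isz}$ is bounded and Lipschitz on the closed upper half-plane, (S.11) follows.

### Step 4: Removing the perturbation

For $|t|\le1$, put $\epsilon=t/\sqrt d$ and
$$Z'=Z+\epsilon\Xi,\qquad\Xi'=\Xi-\epsilon\Phi'(Z'),$$
with $\Phi'$ applied entrywise. On each pair of entries, this map $\mathcal T:(z,x)\mapsto(z',x')$ is a composition of two shears, so it preserves Lebesgue measure.

Let $\mathsf p(z,x)\propto e^{-\Phi(z)-x^2/2}$ be the density of one pair. By Taylor's formula,
$$\Big|\log\frac{\mathsf p(z,x)}{\mathsf p(z',x')}\Big|=\Big|\Phi(z')-\Phi(z)-\epsilon x\Phi'(z')+\frac{\epsilon^2}2\Phi'(z')^2\Big|\le C\epsilon^2(1+|z|+|x|)^C.$$
The same type of bound holds in terms of $(z',x')$, since $\mathcal T^{-1}$ has polynomial growth. Using $(\sqrt a-\sqrt b)^2\le(a+b)\log^2(a/b)$, we obtain
$$\int\big(\sqrt{\mathsf p\circ\mathcal T^{-1}}-\sqrt{\mathsf p}\big)^2=\int\big(\sqrt{\mathsf p}-\sqrt{\mathsf p\circ\mathcal T}\big)^2\le C\epsilon^4.$$
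Squared Hellinger distance is subadditive over the $nd$ independent pairs. The laws of $(Z',\Xi')$ and $(Z,\Xi)$ are therefore within $C\sqrt{nd}\,\epsilon^2\le Ct^2$ in total variation.

Put $D(Z)=d^{-1}\operatorname{tr}(M(Z)\Phi'(Z))$. Then
$$f(t)=d^{-1/2}\operatorname{tr}(M(Z')\Xi')+tD(Z').$$
Replace $(Z',\Xi')$ by $(Z,\Xi)$, and integrate over $\Xi$ and $t_\delta$. This gives
$$\Big|\mathbb Ee^{isf(t_\delta)}-\mathbb E\exp\Big(-\frac{s^2\|M\|_F^2}{2d}-s\delta|D(Z)|\Big)\Big|\le C\,\mathbb E\min(1,t_\delta^2).$$

Let $(\Lambda,D_\infty)$ be any subsequential weak limit of $(\|M\|_F^2/d,|D(Z)|)$ in $[0,\infty]^2$. Letting $n\to\infty$ and then $\delta\to0$, we find from (S.11) that
$$\mathbb E\big[e^{-s^2\Lambda/2}1(D_\infty<\infty)\big]=e^{-s\sqrt{\pi/2}}\qquad(s>0).$$
Letting $s\to0$ shows that $\Lambda$ and $D_\infty$ are finite almost surely. Since $\mathbb Ee^{-a^2/(2G^2)}=e^{-a}$ for $a>0$, the variable $\Lambda$ has the law of $\pi/(2G^2)$. ∎

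## S.4 Proofs for Section 4

### S.4.1 The mean of the non-square fits

Put $\mu=\mathbb E_wA_w^\circ$. Let $\mathcal C=\mathbb E_w[A_w^\circ\otimes A_w^\circ]$, an operator on $d\times n$ matrices.

**Lemma S.6.** If $\gamma=\theta$, then $\|\mathcal C\|\le C$ w.o.p. and $\|\mu-Z^+\|_F=o_P(1)$.

*Proof.* Let $\mathcal E$ be the event on which Lemma S.4(b) with $r=1$ and Lemma S.5 hold, and $cnI\preceq Z^\top Z\preceq CnI$. It depends only on $Z$ and holds w.o.p. We work on $\mathcal E$.

For $D_w\in\mathcal L_S$ and any matrix $F$, we have $|\langle F,D_w\rangle|\le\|\mathcal P_SF\|_F\|D_w\|_F$. Lemma S.5 then has two consequences. First, by Lemma S.3(a) and (2),
$$\|\mathcal C\|\le\frac Cn\mathbb E[(q\vee q_*)\Theta_q]\le C+Cn^{-3/2}q_*^2n^{6/5}\le C.$$
Second, by Cauchy–Schwarz,
$$\|\mathbb E_wD_w\|_F^2\le\frac Cn\mathbb E_w\big[(q\vee q_*)\|D_w\|_F^2\big].\tag{S.12}$$

For $|S|=k$ with $q\ge q_*$, we construct $L_S\in\mathcal L_S$ such that, uniformly in $k$,
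$$\mathbb E\big[\|Z_S^+-L_S\|_F^21_{\mathcal E}\big]\le C(1+n/q^2),\qquad\Big\|\operatorname{Av}_{|S|=k}L_S-\frac{k\wedge d}dZ^+\Big\|_F=o_P(1).\tag{S.13}$$

*The case $k>d$.* Let $z^a$ be column $a$ of $Z$, and let $\mathcal V$ be the complement of the other columns. Define row $a$ of $L_S$ as $P_{S^c}z^a/q$. By (S.1) and (F2), its mean squared distance from row $a$ of $Z_S^+$ is at most $C/q^2$.

By Lemma S.4(b), the average of this row is within $Cq_*^{-1/4}\|z^a\|/n$ of $P_\emptyset z^a/(n-d+1)$. These errors have total Frobenius norm $O(q_*^{-1/4})$. The vectors $P_\emptyset z^a/(n-d+1)$ are the rows of $L_{[n]}$, which is $o_P(1)$-close to $Z^+$ by the row bound just proved.

*The case $k<d$.* Let $\mathcal V$ be the column space, and put $N=n-k+1$. For $i\in S$ and $T=S\setminus\{i\}$, define column $i$ of $L_S$ as
$$\frac NqZ^+P_Te_i=\frac NqV\Gamma^{-1}\zeta_i,$$
in the notation of (S.4). The other columns are zero. Column $i$ of $Z_S^+$ is $V\zeta_i/\|\zeta_i\|^2$, whose mean squared distance from $V\zeta_i/q$ is at most $C/q^2$.

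Given $Z_T$, the vectors $\zeta_l$, $l\notin T$, are independent and isotropic. Hence $\mathbb E\|(\Gamma-NI)\zeta_i\|^2\le C(q^3+nq^2)$. Since $\|\Gamma^{-1}\|\le C/n$ on $\mathcal E$,
$$\mathbb E\big[q^{-2}\|N\Gamma^{-1}\zeta_i-\zeta_i\|^21_{\mathcal E}\big]\le C/n.$$
Summing over $i$ gives the first part of (S.13). By (S.5), $\operatorname{Av}_{|S|=k}L_S=kZ^+\bar P_q/q$. Lemma S.4(b) gives the second part, because $Z^+P_\emptyset=Z^+$ and $\|Z^+\|_F\le C$.

Now apply (S.12) to $D_w=A_w^\circ-L_S1(q\ge q_*)$. Lemma S.3 and (S.13) give
$$\mathbb E\big[\|\mathbb E_wD_w\|_F^21_{\mathcal E}\big]\le C\big(\mathbb Eq/n+q_*^{-1}+n^{-1/10}\big)\to0.$$
Finally, $\mathbb E_w[L_S1(q\ge q_*)]=Z^++o_P(1)$ by (S.13), since $K/d\to1$ in probability and $\mathbb P(q<q_*)\to0$. ∎

### S.4.2 Proof of Theorem 4.1 when $\gamma=\theta$

We pass to subsequences freely. Put $\tau=1+|d-\theta n|/\sqrt n=o(\sqrt n)$. From (2),
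$$\mathbb Ej\le C\tau\sqrt n,\qquad\mathbb P(K=k)\le Cn^{-1/2}e^{-c\tau^2}\quad\text{if }|k-d|\le\tau\sqrt n/2.\tag{S.14}$$
By Jensen's inequality, $h_n\ge c\sqrt n/\tau\to\infty$. If $\tau$ is bounded, (2) gives the stronger bound $h_n\ge c\sqrt n\log n$.

**The bias.** Let $V$ be an orthonormal basis of $\ker Z_S$. Then
$$\Pi_S=\Sigma^{-1/2}V(V^\top\Sigma^{-1}V)^{-1}V^\top\Sigma^{-1/2}\preceq C\,\Sigma^{-1/2}VV^\top\Sigma^{-1/2}.$$
By convexity and Lemma S.2, the expected bias is at most $C\,\mathbb Ej/d\to0$.

**Decomposition of the variance.** By Lemmas S.3(b) and S.6,
$$\bar A=Z^++M_0+\Delta+o_P(1)\tag{S.15}$$
in Frobenius norm, where
$$M_0=\operatorname{Av}_bA_{w_b}1(K_b=d),\qquad\Delta=\operatorname{Av}_b(A_{w_b}^\circ-\mu).$$
Lemma S.1(b) gives $\|Z^+\|_F^2\to\theta/(1-\theta)$ in probability.

**The square resamples.** Let $\hat p$ be the proportion of square resamples, with $\hat p=p_n$ if $B=\infty$. Given $\hat p>0$, we have $M_0=\hat pM$, where $M$ is an average as in Theorem 3.1 over $m=B\hat p$ subsets.

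The variables $\|M\|_F/\sqrt d$ are tight along every sequence $m\ge1$. This follows from Theorem 3.1 if $m\to\infty$, and from Lemma S.1(a) if $m$ is bounded. Hence $\|M_0\|_F=O_P(\sqrt n\,p_n)=O_P(1)$. We claim that
$$\|M_0\|_F^2\rightsquigarrow\frac{\pi\theta\alpha^2}{2G^2}\qquad\text{if }h<\infty.\tag{S.16}$$
For $\alpha=0$ this has just been shown. If $\alpha>0$, then $\tau$ is bounded, so $B\ge c\sqrt n\log n$ and $Bp_n\to\infty$. Thus $\hat p/p_n\to1$ in probability, and Theorem 3.1 applies.

**The Monte Carlo error.** We show that
$$\|\Delta\|_F^2\to h\quad\text{in probability, including when }h=\infty.\tag{S.17}$$
If $B=\infty$, then $\Delta=0$, so assume $B<\infty$. Put
$$\omega=\frac{\sqrt n}{\tau B}\le\frac{Ch_n}B,\qquad Q=\frac1{B^2}\sum_b\|A_{w_b}^\circ\|_F^2.$$
Given $Z$, the sum of the off-diagonal terms of $\|\Delta\|_F^2$ has mean zero and variance at most $2\|\mathcal C\|\operatorname{tr}\mathcal C/B^2$. By (S.14),
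$$\operatorname{tr}\mathcal C\le C\,\mathbb E\Theta_q\le C\big(\sqrt n/\tau+n^{4/5}e^{-c\tau^2}\big)=o(n/\tau^2).$$
Since $\|\mu\|_F=O_P(1)$ and $B\to\infty$, it follows that
$$\|\Delta\|_F^2=\big(\sqrt Q+o_P(1)\big)^2+o_P(\omega).\tag{S.18}$$
Also, Lemmas S.1(b) and S.3(c) imply that for $j\ge13$,
$$\mathbb E\Big[\big|\|A_w^\circ\|_F^2-d/j\big|\ \Big|\ w\Big]\le C\frac dj\Big(j^{-1/2}+\sqrt{j/n}\Big).\tag{S.19}$$

*Suppose $\omega\to\infty$.* Then $h=\infty$. For one resample, $j\to\infty$ in probability and $j=O_P(\tau\sqrt n)$. By (S.19), for every $\epsilon>0$ there is $c_\epsilon>0$ such that $\|A_w^\circ\|_F^2\ge c_\epsilon\sqrt n/\tau$ with probability at least $1-\epsilon$ for large $n$. By Markov's inequality, at least half of the resamples satisfy this bound with probability at least $1-2\epsilon$. On that event $Q\ge c_\epsilon\omega/2$, so (S.18) gives (S.17).

*Suppose $\omega$ is bounded.* Fix $J\ge13$ and split the resamples at $j=J\tau^2$. Put
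$$\epsilon_n=\tau^2e^{-c\tau^2}\big\{\sqrt n/B+(\sqrt n/B)^{1/2}\big\}.$$
By (S.14), $\mathbb P(j\le J\tau^2)\le C_J\tau^2e^{-c\tau^2}n^{-1/2}$. So the range $1\le j\le J\tau^2$ contributes at most $C_J\epsilon_n$ to $h_n/B$. Let $Q'$ be its contribution to $Q$. By subadditivity of $x^{3/4}$ and Lemmas S.1(a) and S.3(a),
$$\mathbb E(Q')^{3/4}\le CB\,\mathbb P(j\le J\tau^2)\,(n/B^2)^{3/4}\le C_J\epsilon_n.$$
Since $\sqrt n/B\le C\tau$, the sequence $\epsilon_n$ is bounded. It tends to zero if $\tau\to\infty$ or $B/\sqrt n\to\infty$. In the remaining case, $h_n/B\ge c\log n\to\infty$. Both contributions are therefore $o_P(1+h_n/B)$.

In the range $j>J\tau^2$, replace $\|A_w^\circ\|_F^2$ by $d/j$. By (S.19) and Jensen's inequality, this changes $Q$ in $L^1$ by at most $C(J^{-1/2}+h_n^{-1/2})h_n/B$. The new summands are independent and at most $d/(B^2J\tau^2)\le C/J$. Their sum thus has variance at most $Ch_n/(BJ)$. Letting $n\to\infty$ and then $J\to\infty$ gives
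$$Q=h_n/B+o_P(1+h_n/B).$$
Together with (S.18), this proves (S.17).

**Conclusion.** If $h=\infty$, then $\|\Delta\|_F\to\infty$ while the other terms in (S.15) are $O_P(1)$. So the risk diverges.

Let $h<\infty$. We check that the three main terms in (S.15) are asymptotically orthogonal. Since $M_0Z=\hat pI$,
$$\langle M_0,Z^+\rangle=\hat p\,\|Z^+\|_F^2=o_P(1).$$
For finite $B$, condition on $Z$, on which resamples are square, and on their multipliers. This fixes $Z^+$ and $M_0$. The conditional mean of $\Delta$ is $\{(1-\hat p)/(1-p_n)-1\}\mu=o_P(1)$. Its conditional covariance has operator norm at most $\|\mathcal C\|/\{B(1-p_n)\}=o_P(1)$. Hence $\langle\Delta,Z^+\rangle$ and $\langle\Delta,M_0\rangle$ are both $o_P(1)$. Therefore
$$\|\bar A\|_F^2=\frac\theta{1-\theta}+h+\|M_0\|_F^2+o_P(1).$$
Lemma 2.1 and (S.16) complete the proof. ∎

### S.4.3 Proof of Theorem 4.1 when $\gamma\ne\theta$

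By (2), $\mathbb P(j<cn)\le Ce^{-cn}$. Hence $\alpha=0$, $h_n=O(1)$ and $\mathbb E\|A_w^\circ\|_F^2\le C\,\mathbb E\Theta_q\le C$.

For $|S|=d$, (S.1) and (F2) give $\mathbb P(\|Z_S^+\|_F>u)\le Cn^{3/2}/u$. By a union bound, all these norms are at most $3^n$ with probability tending to one. Also, $\mathbb E\min(\|Z_S^+\|_F,3^n)\le Cn^{5/2}$. Since $p_n\le Ce^{-cn}$, we get $M_0=o_P(1)$ for every choice of $B$.

By Lemmas 2.1 and S.3(b), $R(\hat\beta^B)^{1/2}$ is therefore, up to $o_P(1)$, the norm of the average of the vectors $(\Sigma^{1/2}\Pi_{S_b}\beta,\sigma A_{w_b}^\circ)$. These vectors are i.i.d. given $Z$ and have bounded second moments. The averages of $B_n$ of them and of a fixed number $B_0$ of them thus differ by at most $C(B_n^{-1/2}+B_0^{-1/2})$ in $L^2$. Let $n\to\infty$, then $B_0\to\infty$, and apply (1). ∎

### S.4.4 Proof of Corollary 4.2

The value of $\alpha$ follows from (2). Uniformly for $|k-d|\le\sqrt n/\log n$, we have $\mathbb P(K=k)\sim\alpha/\sqrt n$. These values of $k$ contribute
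$$(1+o(1))\,\theta\alpha\sqrt n\cdot2\sum_{1\le l\le\sqrt n/\log n}l^{-1}\sim\theta\alpha\sqrt n\log n$$
to $h_n$. By (2), all other values contribute $O(\sqrt n\log\log n)$. Apply Theorem 4.1, along subsequences for the statement on boundedness. ∎

## S.5 Proofs for Section 5

*Proof of Corollary 5.1.* Since $X^+X=I$, the quantity in question equals the bias of $\hat\beta^B$ plus $\sigma^2\|\bar A-Z^+\|_F^2$. By Section S.4.2, the bias is $o_P(1)$ and $\|\bar A-Z^+\|_F^2=h+\|M_0\|_F^2+o_P(1)$. Now use (S.16). ∎

*Proof of Corollary 5.2.* Deleting the square resamples multiplies the bias by $(1-\hat p)^{-2}$. It replaces $\bar A$ by $(\bar A-M_0)/(1-\hat p)=Z^++\Delta+o_P(1)$. By Section S.4.2, the squared Frobenius norm of this matrix tends to $\theta/(1-\theta)+h$ in probability. ∎

## S.6 Preliminary lemmas

In (F1)–(F3), the entries are i.i.d. with the law in Assumption 2. This law has a bounded density, because $\int|\Phi'|e^{-\Phi}<\infty$.

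**(F1)** (Bai and Silverstein, 2010, Lemma B.26.) For a deterministic matrix $H$ and $p\ge1$,
$$\|z^\top Hz-\operatorname{tr}H\|_{L^p}\le C_p\|H\|_F.$$
Concatenating two independent vectors gives the same bound for $z^\top Hz'$.

**(F2)** (Rudelson and Vershynin, 2015, Theorem 1.1.) If $P$ is a deterministic orthogonal projector of rank $q$, then $\mathbb P(\|Pz\|\le u\sqrt q)\le(Cu)^q$ for all $u>0$. Integrating this bound, and then using (F1) and Cauchy–Schwarz, gives
$$\Big\|\frac{\sqrt q}{\|Pz\|}\Big\|_{L^p}\le C_p\quad(q>p),\qquad\Big\|\frac q{\|Pz\|^2}-1\Big\|_{L^p}\le\frac{C_p}{\sqrt q}\quad(q>4p).$$

**(F3)** (Rudelson and Vershynin, 2009.) An $N\times m$ matrix with $m\le N$ has norm at most $C\sqrt N$ with probability at least $1-Ce^{-cN}$. If $m\le(1-\epsilon)N$, its smallest singular value is at least $c_\epsilon\sqrt N$ with probability at least $1-Ce^{-c_\epsilon N}$.

**(F4)** (Edelman, 1988.) For an $r\times r$ real standard Gaussian matrix $G_r$ and $u\ge0$,
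$$\mathbb P\big(\sqrt r\,s_{\min}(G_r)>u\big)\to e^{-u-u^2/2}\qquad\text{as }r\to\infty.$$

**(F5)** (Jensen's formula and Landau's lemma; Titchmarsh, 1986, §3.9, Lemma $\alpha$.) Let $\phi(t)=\prod_l(1+t\lambda_l)$ be a polynomial, and let $\mathfrak m(\rho)=\max_{|t|\le\rho}|\phi(t)|$. Then
$$\prod_l\max(1,\rho|\lambda_l|)\le\mathfrak m(\rho).$$
In particular, at most $\log_2\mathfrak m(4)$ of the $\lambda_l$ have modulus at least $1/2$. Moreover, for an absolute constant $C$,
$$\sup_{|t|\le1}\Big|\frac{\phi'(t)}{\phi(t)}-\sum_{|\lambda_l|\ge1/2}\frac{\lambda_l}{1+t\lambda_l}\Big|\le C\big(1+\log\mathfrak m(4)\big).$$
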